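# Tseng's extragradient methods on Hadamard manifolds: curvature rigidity and a rank dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three Tseng's extragradient methods of Khammahawong, Kumam, Chaipunya and Plubtieng, for vector fields that are Lipschitz continuous on a Hadamard manifold and pseudomonotone on the feasible set. Let $\theta$ be the largest step size times the Lipschitz constant, or the tolerance of the adaptive rule. We prove that the methods converge for all solvable problems and all $\theta<1$ if and only if the curvature is constant. If the curvature lies between $-b^2$ and $-a^2<0$, they converge for $\theta<\sqrt{a/b}$. On every nonflat symmetric Hadamard manifold of rank at least two, such as the positive definite matrices of order at least two, they can fail for every $\theta>0$. On $\mathbb H^2\times\mathbb R$ they can fail even without constraints. In contrast, for solvable unconstrained *monotone* problems, a constant step with $\theta\le1/20$ gives convergence on every symmetric Hadamard manifold, and the last residual is $O(n^{-1/2})$.

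**MSC:** 47J20; 53C20; 53C35; 65K15; 90C33

**Keywords:** Hadamard manifold; Tseng's extragradient method; Pseudomonotone vector field; Symmetric space; Last-iterate convergence

## 1 Introduction

Variational inequalities go back to Stampacchia [1], and Tseng's method [2] is one of the standard ways to solve them. In Euclidean space it converges for every step size $\mu<1/\Gamma$, provided that a solution exists and that the operator is $\Gamma$-Lipschitz on the whole space and pseudomonotone on the feasible set [3].

Let $M$ be a Hadamard manifold, $K\subset M$ a nonempty, closed, geodesic convex set, and $T$ a vector field. Write $\log_x=\exp_x^{-1}$. Németh [4] posed the problem of finding $p\in K$ such that
$$\langle Tp,\log_py\rangle\ge0,\qquad\forall y\in K. \tag{1}$$
We denote its solution set by $VIP(T,K)$. Chen et al. [5] and Khammahawong et al. [6] carried Tseng's method over to (1). Theorems 1–3 of [6] assert convergence on every Hadamard manifold, with the Euclidean range of parameters.

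The proofs in [6] use the inequality $\langle v,\log_xy\rangle\le\langle v,\log_xz\rangle+\langle v,P_{x,z}\log_zy\rangle$ for all $v\in T_xM$, where $P$ is parallel transport (Remark 2 there, quoted from [5]). Replacing $v$ by $-v$ turns it into an identity of vectors. This identity gives the Euclidean law of cosines, so it holds only when $M$ is flat; see [7] for related phenomena. The test manifolds in [6] are also flat. Whether the methods work in the presence of curvature is therefore not decided there.

For $K=M$, the iteration coincides with the Riemannian corrected extragradient method (RCEG) of Zhang et al. [8], further analyzed in [9, 10]. For convex-concave problems with curvature in $[-\kappa,0]$, these works use steps of order $1/(\Gamma\sqrt\zeta)$, where $\zeta\asymp1+\sqrt\kappa D$ and $D$ bounds the distance to a solution. It is remarked in [8] that the curvature factor in their rate disappears when the two curvature bounds coincide. Hu et al. [11] obtained last-iterate rates for monotone fields with a different update and steps of order $1/(\Gamma\zeta)$. They left the last-iterate behavior of RCEG open. Curvature-independent, or nearly curvature-independent, bounds are known for other algorithms: gradient descent for strongly monotone fields [12] and implicit methods for saddle problems [13].

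In this article we decide where the theorems of [6] are true. Let $\theta^*(M)\in[0,1]$ be the threshold below which the three methods converge on all solvable problems of the class described above (Definition 2). Theorem 5 states that
$$\theta^*(M)=1\iff M\text{ has constant curvature},$$
and gives the following trichotomy for symmetric spaces.

| $M$ | Threshold |
|---|---|
| Euclidean or real hyperbolic | $\theta^*=1$ |
| other spaces of rank one | $1/\sqrt2\le\theta^*<1$ |
| nonflat, of rank at least two | $\theta^*=0$ |

The example behind the last line also shows that, for pseudomonotone fields on $\mathbb H^2\times\mathbb R$, the step size $1/(\Gamma\sqrt\zeta)$ of RCEG has the best possible order. For unconstrained monotone fields the obstruction disappears. We prove a last-iterate rate for RCEG when the curvature is bounded below, and on symmetric spaces the step size depends on $\Gamma$ alone.

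Section 2 collects the geometric tools. Section 3 describes the algorithms and proves convergence. Section 4 constructs the examples of nonconvergence and completes the classification. Section 5 contains concluding remarks.

## 2 Preliminaries

Throughout, $M$ is a Hadamard manifold of finite dimension $N\ge2$, with curvature tensor $R$ and sectional curvature $\sec$. Parallel transport along the geodesic from $x$ to $y$ is denoted by $P_{y,x}$. Notation introduced inside a proof is local to that proof.

**Definition 1** A vector field $T$ is called

(i) *monotone* if $\langle Tx,\log_xy\rangle+\langle Ty,\log_yx\rangle\le0$ for all $x,y\in M$;

(ii) *pseudomonotone on $K$* if $\langle Tx,\log_xy\rangle\ge0$ implies $\langle Ty,\log_yx\rangle\le0$ for all $x,y\in K$;

(iii) *$\Gamma$-Lipschitz* if $\|P_{y,x}Tx-Ty\|\le\Gamma d(x,y)$ for all $x,y\in M$.

For a $C^1$ field, (iii) means $\|\nabla T\|\le\Gamma$. These notions, and the algorithms below, do not change when the metric is multiplied by a constant.

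**Proposition 1** ([14]; [15] for (ii)) *Let $x,y,p\in M$ and $u,w\in T_yM$.*

(i) *The map $\exp_y$ does not decrease lengths, and*
$$d^2(\exp_yu,p)\ge d^2(y,p)-2\langle u,\log_yp\rangle+\|u\|^2 .$$
*If $\sec\le-1$, then $d(\exp_yu,p)$ is at least the corresponding distance in the hyperbolic plane $\mathbb H^2$ of curvature $-1$.*

(ii) *If $\sec\ge-\kappa$, then*
$$d^2(\exp_yw,p)\le d^2(y,p)-2\langle w,\log_yp\rangle+\big(1+\sqrt\kappa\,d(y,p)\big)\|w\|^2 .$$

(iii) *Suppose that $\|R(\cdot,\gamma')\gamma'\|\le\Lambda^2$ along $\gamma(t)=\exp_x tv$, $0\le t\le1$. Then $\|d(\exp_x)_v\|\le\sinh\Lambda/\Lambda$. The Hessian of $\frac12d^2(x,\cdot)$ at $\gamma(1)$ fixes $\gamma'(1)$, and its eigenvalues lie in $[1,\Lambda\coth\Lambda]$.*

The next expansion is the squared norm of the one in [16, Theorem 3].

**Proposition 2** ([16]) *Put $\mathcal R(v,z)=\langle R(v,z)z,v\rangle$. As $v,z\to0$ in $T_oM$,*
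$$d^2(\exp_ov,\exp_oz)=\|v-z\|^2-\tfrac13\mathcal R(v,z)-\tfrac1{12}(\nabla_{v+z}\mathcal R)(v,z)+O\big((\|v\|+\|z\|)^6\big).$$

We also use the following facts from [17]. A symmetric Hadamard manifold is a product of a Euclidean space and a space of noncompact type, with Cartan decomposition $\mathfrak k+\mathfrak p$. The tensor $R$ is parallel, and $R(\cdot,v)v=-(\operatorname{ad}v)^2$, where the Euclidean component of $v$ is ignored. Thus
$$\|v\|_*:=\|R(\cdot,v)v\|^{1/2}=\|\operatorname{ad}v\|$$
is a seminorm, invariant under parallel transport. If $v$ lies in a maximal abelian subspace $\mathfrak a\subset\mathfrak p$, then $\|v\|_*=\max_\alpha\alpha(v)$, the maximum being taken over the roots. The vector dual to a root $\alpha$ is tangent to a totally geodesic plane of curvature $-\|\alpha\|^2$, and $\ker\alpha$ commutes with this plane. In particular, a nonflat space of rank at least two contains, after scaling, a totally geodesic copy of $\mathbb H^2\times\mathbb R$.

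## 3 Main results

We make the following assumptions.

- (H1) $VIP(T,K)\ne\emptyset$.
- (H2) $T$ is $\Gamma$-Lipschitz on $M$ and pseudomonotone on $K$.

In [6] the field is given only on $K$. Since the iterates $x_n$ may leave $K$, we let $T$ be defined on $M$, as in [3].

---

**Tseng's iteration** ([6]). Choose $x_0\in M$. Given $x_n$ and $\mu_n>0$:

*Step 1.* Find $y_n\in K$ such that
$$\langle\mu_nP_{y_n,x_n}Tx_n-\log_{y_n}x_n,\ \log_{y_n}y\rangle\ge0,\qquad\forall y\in K. \tag{2}$$
If $y_n=x_n$, stop; this point solves (1).

*Step 2.* Put $x_{n+1}=\exp_{y_n}w_n$, where $w_n=\mu_n(P_{y_n,x_n}Tx_n-Ty_n)$.

**Algorithm 1.** Take $0<\mu'\le\mu_n\le\mu''<1/\Gamma$. Put $\theta=\Gamma\mu''$.

**Algorithm 2.** Fix $\eta>0$ and $l,\tau\in(0,1)$. Take the largest $\mu_n\in\{\eta,\eta l,\eta l^2,\dots\}$ for which $\|w_n\|\le\tau d(x_n,y_n)$. Put $\theta=\tau$.

**Algorithm 3.** Fix $\mu_0>0$ and $\tau\in(0,1)$. Take $\mu_{n+1}=\min\{\mu_n,\ \tau d(x_n,y_n)/\|P_{y_n,x_n}Tx_n-Ty_n\|\}$, with $\mu_{n+1}=\mu_n$ if the denominator vanishes. Put $\theta=\tau$.

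---

We write $u_n=\log_{y_n}x_n$. Termination in Step 1 is counted as convergence.

**Definition 2** The *threshold* $\theta^*(M)$ is the largest $\theta_0\in[0,1]$ such that every run of Algorithms 1–3 with $\theta<\theta_0$, on every problem on $M$ satisfying (H1)–(H2), converges to a solution.

**Remark 1** Step 1 is solvable. Fix $c\in K$. By [4], the inequality (2) has a solution $y$ on the intersection of $K$ with any closed ball centered at $c$. Testing with $c$ and using Proposition 1(i) gives $d(y,c)\le\mu_n\|Tx_n\|+d(x_n,c)$. For a large ball, $y$ is thus interior to the ball and solves (2). Our convergence theorems allow any choice of $y_n$. If $K=M$, then $y_n=\exp_{x_n}(-\mu_nTx_n)$ and $w_n=u_n-\mu_nTy_n$, which is RCEG.

**Lemma 1** *Suppose that (H1)–(H2) hold. For each algorithm, $\inf_n\mu_n>0$ and*
$$\langle u_n-w_n,\log_{y_n}p\rangle\le0,\qquad\forall p\in VIP(T,K). \tag{3}$$
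*Moreover, $\|w_n\|\le\theta_n\|u_n\|$, where $\theta_n=\theta$ for Algorithms 1 and 2, and $\theta_n\to\theta$ for Algorithm 3.*

*Proof* Pseudomonotonicity gives $\langle Ty_n,\log_{y_n}p\rangle\le0$. Together with (2) for $y=p$, this is (3). Algorithm 2 accepts every trial step at most $\tau/\Gamma$, so $\mu_n\ge\min\{\eta,\tau l/\Gamma\}$. In Algorithm 3, $\mu_n$ decreases to a limit not smaller than $\min\{\mu_0,\tau/\Gamma\}$, and we may take $\theta_n=\tau\mu_n/\mu_{n+1}$. $\square$

### 3.1 Pseudomonotone fields under pinched curvature

The inequalities of Proposition 1 compare each of two triangles with a Euclidean one, which costs a factor growing with $d(y,p)$. The next lemma compares the two triangles with each other.

**Lemma 2** *Suppose that $-b^2\le\sec\le-a^2<0$ and $\lambda=b/a$, or that $M$ is flat and $\lambda=1$. If $u,w\in T_yM$ satisfy $\langle u-w,\log_yp\rangle\le0$ and $\lambda\|w\|^2<\|u\|^2$, then*
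$$d^2(\exp_yw,p)\le d^2(\exp_yu,p)-\|u\|^2+\lambda\|w\|^2 .$$

*Proof* This is immediate if $M$ is flat or $p=y$. Otherwise scale so that $a=1$, and write $\log_yp=De$ with $\|e\|=1$. For $r\ge|t|$, define $d=d(t,r)\ge0$ by the hyperbolic law of cosines,
$$\cosh d=\cosh D\cosh r-t\,\sinh D\,\frac{\sinh r}{r}.$$
Clearly $d$ decreases in $t$. We claim that $d^2-r^2$ is nondecreasing in $r$.

For $r>|t|$, differentiate and eliminate $t$:
$$\sinh d\ \partial_rd=\Big(\coth r-\frac1r\Big)\cosh d+\Big(\frac{\cosh r}r-\frac1{\sinh r}\Big)\cosh D .$$
The coefficient of $\cosh D$ is positive, and $D\ge|d-r|$. Replacing $\cosh D$ by $\cosh(d-r)$ gives
$$d\,\partial_rd\ge d+\frac{d}{\sinh d}\,\frac{\sinh r}{r}\,\sinh(r-d).$$
If $d\le r$, the right side is at least $r$, because $\sinh x/x$ is increasing and at least one. If $d>r$, the same bound is equivalent to $\frac1r+\frac1{d-r}\le\coth r+\coth(d-r)$, which is true. This proves the claim.

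Now let $t=\langle w,e\rangle$, and choose $r$ with $\lambda\|w\|^2<r^2<\|u\|^2$. Put $f(s)=d(st,sr)$, which is the distance to a point along a geodesic of speed $r$ in $\mathbb H^2$. Put $g(s)=d(\exp_ysw,p)$, $F=f^2/2$ and $G=g^2/2$. The function $h(x)=x\coth x$ is increasing, and
$$m(x)=\frac{h(x)-1}{x^2}=\sum_{j\ge1}\frac2{x^2+\pi^2j^2}$$
is decreasing. By Proposition 1(iii) and $h(g)\le h(\lambda g)\le\lambda h(g)$,
$$F''=h(f)r^2-m(f)F'^2,\qquad G''\le\lambda h(g)\|w\|^2-m(g)G'^2 .$$
Hence $F''>G''$ at every $s$ where $F\ge G$ and $F'=G'$. Both conditions hold at $s=0$, so $F'-G'$ becomes positive and cannot have a first positive zero. Therefore $G(1)\le F(1)$.

The claim, the inequality $\langle u,e\rangle\le t$, and Proposition 1(i) now give
$$d^2(\exp_yw,p)-r^2\le d(t,r)^2-r^2\le d(t,\|u\|)^2-\|u\|^2\le d^2(\exp_yu,p)-\|u\|^2 .$$
Let $r^2$ decrease to $\lambda\|w\|^2$. $\square$

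**Theorem 1** *Suppose that (H1)–(H2) hold, let $M$ and $\lambda$ be as in Lemma 2, and let $\lambda\theta^2<1$. Then Algorithms 1–3 converge to a solution of (1). For Algorithms 1 and 2,*
$$\sum_{n}d^2(x_n,y_n)\le\frac{d^2(x_0,p)}{1-\lambda\theta^2},\qquad\forall p\in VIP(T,K).$$
*In particular, in constant curvature the methods converge for every $\theta<1$.*

*Proof* By Lemmas 1 and 2, whenever $\lambda\theta_n^2<1$ we have
$$d^2(x_{n+1},p)\le d^2(x_n,p)-(1-\lambda\theta_n^2)\,d^2(x_n,y_n),\qquad\forall p\in VIP(T,K).$$
This gives the stated sum. For all three algorithms it shows that $\{x_n\}$ is bounded and $u_n\to0$. Let $\bar x$ be a cluster point; it belongs to $K$. Dividing (2) by $\mu_n$ and passing to the limit shows that $\bar x\in VIP(T,K)$. Then $d(x_n,\bar x)$ is eventually nonincreasing, so it tends to zero. $\square$

### 3.2 Unconstrained monotone fields

The following lemma applies, in each root plane, a holonomy argument due to Petrunin for gradients on hyperbolic space; see [18, Proposition 51].

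**Lemma 3** *If $M$ is symmetric and $T$ is $\Gamma$-Lipschitz, then $\|Tx\|_*\le5\Gamma$ for all $x\in M$. Moreover, $\|\log_xz\|_*\le\|\log_yx\|_*+\|\log_yz\|_*$ for all $x,y,z\in M$.*

*Proof* Suppose that $\|Tx\|_*>0$. Choose a root $\alpha$ with $\alpha(Tx)=\|Tx\|_*$, and let $\Sigma$ be a corresponding plane through $x$. The tangential part $T^\Sigma$ is $\Gamma$-Lipschitz on $\Sigma$, and $\|T^\Sigma x\|\ge\|Tx\|_*/\|\alpha\|$.

Take in $\Sigma$ a regular quadrilateral with a vertex at $x$ and angles $\pi/4$. Its holonomy is the rotation by $\pi$, and its perimeter is
$$\frac8{\|\alpha\|}\operatorname{arcosh}\frac{\cos(\pi/4)}{\sin(\pi/8)}<\frac{10}{\|\alpha\|}.$$
Summing the Lipschitz inequalities along the sides gives $2\|T^\Sigma x\|\le10\Gamma/\|\alpha\|$, which is the first assertion.

For the second, take $y$ as base point, and put $u=\log_yx$ and $w=\log_yz$. Then $e^{-u}e^w=e^vk$, where $k$ fixes $y$ and $v=P_{y,x}\log_xz$. For the Cartan inner product, $\operatorname{Ad}k$ is orthogonal and $\|\operatorname{Ad}e^v\|=e^{\|v\|_*}$. The assertion follows from the submultiplicativity of the operator norm. $\square$

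**Theorem 2** *Let $K=M$ and $-\kappa\le\sec\le0$. Let $T$ be monotone and $\Gamma$-Lipschitz, with a zero $p$. Take $\mu_n\equiv\mu$ and $\theta=\mu\Gamma$, and assume one of the following:*

(i) *$\sigma:=1-\theta-2\kappa\mu^2\|Tx_0\|^2>0$;*

(ii) *$M$ is symmetric and $\theta\le1/20$; in this case put $\sigma=1/2$.*

*Then $\{x_n\}$ converges to a zero of $T$, the sequence $\|Tx_n\|$ is nonincreasing, and*
$$\|Tx_n\|\le\frac{d(x_0,p)+\sigma^{-1}\sqrt\kappa\,\mu^2\|Tx_0\|^2}{\mu\sqrt{(1-\theta^2)(n+1)}}. \tag{4}$$

*Proof* Replace $T$ by $\mu T$, so that $\mu=1$ and $T$ is $\theta$-Lipschitz. Put $U_n=\|Tx_n\|=\|u_n\|$. We first prove by induction that
$$U_{n+1}^2\le U_n^2-\sigma\|w_n\|^2 . \tag{5}$$
In Euclidean space, an inequality of this kind is due to Gorbunov et al. [19].

Write $x,y,z,u,w$ for $x_n,y_n,x_{n+1},u_n,w_n$. Consider the geodesics $\exp_xtv$ for which $\exp_xv$ lies on the geodesic from $y$ to $z$, or $v$ lies on the segment from $\log_xy$ to $\log_xz$.

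- In case (i), $\|v\|\le2U_n\le2U_0$, so Proposition 1(iii) applies with $\Lambda=2\sqrt\kappa\,U_0$.
- In case (ii), Lemma 3 gives $\|u\|_*\le5\theta$ and $\|w\|_*=\|u-Ty\|_*\le10\theta$. Hence $\|v\|_*\le15\theta$, and we may take $\Lambda=15\theta$.

In both cases $1-\theta-\Lambda^2/2\ge\sigma$.

The covariant derivative of the field $q\mapsto\log_qx$ is minus the Hessian of $\frac12d^2(x,\cdot)$. Integrating from $y$ to $z$, we get
$$\|\log_zx-P_{z,y}(u-w)\|\le(\Lambda\coth\Lambda-1)\|w\|\le\tfrac13\Lambda^2\|w\| .$$
Since $u-w=Ty$, it follows that $\|Tz-\log_zx\|\le(\theta+\Lambda^2/3)\|w\|$. On the other hand,
$$\|Tx+\log_xz\|=\|\log_xz-\log_xy\|\ge\frac{\Lambda}{\sinh\Lambda}\|w\|\ge\Big(1-\frac{\Lambda^2}6\Big)\|w\| .$$
Monotonicity for the pair $x,z$ now yields
$$\|Tz\|^2-\|Tx\|^2\le\|Tz-\log_zx\|^2-\|Tx+\log_xz\|^2\le-\Big(1-\theta-\frac{\Lambda^2}2\Big)\|w\|^2 ,$$
which proves (5).

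Next, let $D_n=d(x_n,p)$. We have $U_n\le\theta D_n$, so $d(y_n,p)\le2D_n$. Proposition 1(i), (ii) and (3) give
$$D_{n+1}^2\le D_n^2-U_n^2+(1+2\sqrt\kappa D_n)\|w_n\|^2\le\big(D_n+\sqrt\kappa\|w_n\|^2\big)^2-(1-\theta^2)U_n^2 . \tag{6}$$
Put $E_n=D_n+\sigma^{-1}\sqrt\kappa\,U_n^2$. Note that $(\sqrt{A^2-X}+c)^2\le(A+c)^2-X$ for $A,c\ge0$ and $0\le X\le A^2$. Thus (5) and (6) imply
$$E_{n+1}^2\le E_n^2-(1-\theta^2)U_n^2 .$$
Summing, and using that $U_n$ is nonincreasing, we obtain (4). The sequence $\{x_n\}$ is bounded, and any cluster point $\bar x$ is a zero of $T$. For $p=\bar x$, the sequence $E_n$ is nonincreasing and has a subsequence tending to zero. Hence $x_n\to\bar x$. $\square$

**Remark 2** The step $\mu=1/(4\Gamma+4\sqrt\kappa\|Tx_0\|)$ satisfies (i) with $\sigma\ge5/8$, and then
$$\|Tx_n\|\le\frac{C\,(\Gamma+\sqrt\kappa\|Tx_0\|)\,d(x_0,p)}{\sqrt{n+1}}$$
with an absolute constant $C$. This answers the question of [11] about RCEG on Hadamard manifolds with curvature bounded below. Since $\|Tx_0\|\le\Gamma d(x_0,p)$, the bound is never of worse order than the one in [11]. On a symmetric space without Euclidean factor, $\|\cdot\|_*$ is a norm. Lemma 3 then gives $\|Tx_0\|\le C_M\Gamma$, so the distance-dependent factor $\zeta$ of [11] is replaced by a constant depending only on $M$.

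## 4 Examples of nonconvergence

If $\Gamma<1$, the iteration with $\mu_n\equiv1$ is a run of all three algorithms with $\theta=\Gamma$: take $\eta=\mu_0=1$ and $\tau=\Gamma$. It therefore suffices to consider unit steps.

### 4.1 A cycle on every manifold of nonconstant curvature

The construction is motivated by the classical fact that bisectors are totally geodesic only in constant curvature [20].

**Theorem 3** *Suppose that the curvature of $M$ is not constant. Then there are a geodesic segment $K$ and a smooth, compactly supported field $T$ satisfying (H1)–(H2) with $\Gamma<1$, for which the following holds. Problem (1) has exactly one solution, and for some $x_0$ the iteration with $\mu_n\equiv1$ is uniquely determined, never stops, and satisfies $x_{n+2}=x_n\ne x_{n+1}$.*

*Proof* We build a Euclidean cycle with Lipschitz constant exactly one, and use the curvature to push the constant below one.

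*Step 1: A Euclidean model.* Write points of $\mathbb R^N$ as $q=(q_1,q_\perp)$. In the first two coordinates put
$$\bar u=(1,0),\quad\bar w=\big(-\tfrac12,\tfrac{\sqrt3}2\big),\quad\bar w'=\big(-\tfrac{\sqrt3}2,-\tfrac12\big),\quad e=\bar u+\bar w .$$
These are unit vectors. The points $\bar y_0=0$, $\bar x_0=\bar u$, $\bar y_1=e$, $\bar x_1=\bar w$ form a rhombus. Let $L_i$ be the line through $\bar y_i$ and $\bar x_i$, which is parallel to $\bar u$. Let $s_i$ be the distance to $L_i$, and put $\Sigma_i=L_i\cap\{|q_1|\le1\}$.

Choose $f\in C_c^\infty(\mathbb R)$ with $f(t)=t$ on $[-1,1]$ and $|f'|<1$ elsewhere. Choose a smooth function $\varrho(q_\perp)\in[0,1]$ that equals $s_i^2$ near $L_i$, is positive off the two lines, and equals one for large $\|q_\perp\|$. Then $\|\nabla\varrho\|^2\le C\varrho$. For a small constant $c_0>0$, put $m=1-c_0\varrho$ and
$$S(q)=f(q_1)\,m(q_\perp)\,\bar w+\tfrac12f(q_2)\,\bar w' .$$
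By the Cauchy–Schwarz inequality,
$$\|DS\,h\|^2\le Ah_1^2+\tfrac12\|h_\perp\|^2,\qquad A:=f'(q_1)^2m^2+4f(q_1)^2\|\nabla m\|^2\le1-c_0\varrho .$$
We have $A<1$ off $\Sigma_0\cup\Sigma_1$, uniformly outside a large ball. Since $S$ is bounded, multiplying it by a slowly varying cutoff far away gives a compactly supported field, still called $S$, with the following properties.

(a) $\|DS\|<1$ off $\Sigma_0\cup\Sigma_1$.

(b) Near $\Sigma_i$, $\|DS\,h\|\le1-c(s_i^2+\|h_\perp\|^2)$ for unit vectors $h$, where $c>0$.

(c) $S(0)=0$ and $S(\bar x_i)-S(\bar y_i)=(-1)^i\bar w$.

(d) $\frac d{dt}\langle S(te),e\rangle\le-\frac1{10}$ on $[0,1]$.

Property (d) holds for small $c_0$ because $\langle S(te),e\rangle=t(m/4-3/8)$.

*Step 2: A curved rhombus.* Suppose that $N\ge3$. By Schur's theorem, there are a point $o$ and a unit vector $e\in T_oM$ such that $\mathcal R(n,e)$ is not constant on the unit vectors $n\perp e$. This is a quadratic form in $n$. Hence there are unit vectors $n_0,n_1\perp e$ with $\mathcal R(n_0,e)\ne\mathcal R(n_1,e)$ and $\delta:=\|n_0+n_1\|$ as small as we wish.

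If $N=2$, choose $o$, a unit vector $n_0$ along which the curvature has nonzero derivative, a unit vector $e\perp n_0$, and $n_1=-n_0$. In this case $\delta=0$.

Multiply the metric by $\varepsilon^{-2}$, and renormalize $e,n_0,n_1$ to unit length. On any fixed ball of normal coordinates at $o$, the new metric differs from the Euclidean one by $O(\varepsilon^2)$, together with its derivatives. Put
$$y_0=o,\qquad y_1=\exp_oe,\qquad v_j=\tfrac12e+\tfrac{\sqrt3}2n_j .$$
After exchanging $n_0$ and $n_1$ if necessary, Proposition 2 gives, for small $\varepsilon$,
$$\Delta:=d(\exp_ov_1,y_1)-d(\exp_ov_0,y_1)\ge c_1\varepsilon^3,\qquad\Delta\to0\ \text{ as }\varepsilon\to0 .$$
Here $c_1>0$ may depend on $n_0,n_1$. The leading term of $\Delta$ has order $\varepsilon^2$ if $N\ge3$, and order $\varepsilon^3$ if $N=2$.

Define
$$x_0=\exp_ov_0,\qquad x_1=\exp_o\big(v_1+\tfrac\Delta6(e-n_1)\big),\qquad u_i=\log_{y_i}x_i,\qquad w_i=\log_{y_i}x_{1-i}.$$
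We have $\langle v_1,e-n_1\rangle=(1-\sqrt3)/2<0$. Also $d(x_1,y_1)\ge d(x_0,y_1)+\Delta/2$, because $\exp_o$ is 2-Lipschitz on the ball in question. Consequently, for some $c_2>0$,
$$\theta_i:=\frac{\|w_i\|}{\|u_i\|}\le1-c_2\varepsilon^3\quad(i=0,1),\qquad\langle w_0-u_0,e\rangle=\frac\Delta6 . \tag{7}$$
Choose the normal coordinates so that $v_0=\bar u$ and $e$ is the vector of Step 1. Then $y_i=\bar y_i$, and $x_i\to\bar x_i$ as $\delta,\varepsilon\to0$.

*Step 3: The field.* Choose linear isometries $O_i,O_i':\mathbb R^N\to T_{y_i}M$, tending to the identity as $\delta,\varepsilon\to0$, such that
$$O_i\bar u=(-1)^i\frac{u_i}{\|u_i\|},\qquad O_i'\bar w=(-1)^i\frac{w_i}{\|w_i\|}.$$
Let $b_0=-\frac\Delta6e$ and $b_1=S(\bar y_1)$. At the point $q=\exp_{y_i}(\|u_i\|O_iv)$, define
$$T_iq=P_{q,y_i}\big[b_i+\|w_i\|\,O_i'\big(S(\bar y_i+v)-S(\bar y_i)\big)\big].$$
By (c),
$$T_iy_i=b_i,\qquad P_{y_i,x_i}T_ix_i-T_iy_i=w_i . \tag{8}$$

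We estimate $\nabla T_i$ near $\Sigma_i$. Let $h\in\mathbb R^N$ be a unit vector, and let $X$ be the image of $O_ih$ under the differential of $\exp_{y_i}$ at $\|u_i\|O_iv$. Then $\|X\|\ge1$. Consider a frame that is parallel along the rays from $y_i$. Its connection form is an integral of the curvature along these rays, so its value on $X$ has norm at most $C\varepsilon^2\|v\wedge h\|$. Moreover,
$$\|v\wedge h\|\le CZ,\qquad Z^2:=s_i(\bar y_i+v)^2+\|h_\perp\|^2 .$$
By (b),
$$\|\nabla_XT_i\|\le\theta_i(1-cZ^2)+C\varepsilon^2Z\le\theta_i+C'\varepsilon^4 . \tag{9}$$

Fix cutoffs $\beta_0,\beta_1$, with disjoint supports in small neighborhoods of $\Sigma_0,\Sigma_1$, such that $\beta_i=1$ near $\Sigma_i$. In coordinates, put
$$T=S+\beta_0(T_0-S)+\beta_1(T_1-S).$$
Then $T\to S$ in $C^1$ as $\delta,\varepsilon\to0$. Outside the interiors of the sets $\{\beta_i=1\}$, property (a) bounds $\|\nabla T\|$ by a constant smaller than one. Inside them, (9) applies. Fix $n_0,n_1$ with $\delta$ small enough, and then take $\varepsilon$ small. By (7), $\Gamma:=\sup\|\nabla T\|<1$.

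*Step 4: The cycle.* Let $\gamma(t)=\exp_ote$ and $K=\gamma([0,1])$. The function $\langle T,\gamma'\rangle$ equals $-\Delta/6$ at $t=0$, and it decreases by (d). It is therefore negative on $K$. Hence $T$ is pseudomonotone on $K$, and $VIP(T,K)=\{y_1\}$.

At the point $x_i$, inequality (2) is the variational inequality on $[0,1]$ for the function
$$g_i(t)=\langle P_{\gamma(t),x_i}Tx_i-\log_{\gamma(t)}x_i,\ \gamma'(t)\rangle .$$
Since $g_i'=1+o(1)$, it has exactly one solution. By (7) and (8),
$$g_0(0)=\langle b_0+w_0-u_0,e\rangle=0,\qquad g_1(1)=\langle S(e)-\bar w+\bar u,e\rangle+o(1)\le-\tfrac1{10}+o(1)<0 .$$
Thus Step 1 of the iteration returns $y_i\ne x_i$. By (8), Step 2 of the iteration returns $\exp_{y_i}w_i=x_{1-i}$. $\square$

### 4.2 Failure for every step size in higher rank

In the next example the iterates travel around a large circle in a flat plane while oscillating across the plane. The oscillation produces an outward drift.

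**Theorem 4** *There is an absolute constant $C$ with the following property. For every $\theta\in(0,1)$ there is a $C^1$, $\theta$-Lipschitz field $T$ on $M=\mathbb H^2\times\mathbb R$ that is pseudomonotone on all of $M$ and has exactly one zero $p$. For some $x_0$, the iteration with $K=M$ and $\mu_n\equiv1$ does not converge, and*
$$1\le d(x_n,p)\le C\theta^{-2},\qquad\forall n\ge0 .$$

*Proof* *Step 1: The field.* Write the metric as $\cosh^2s\,d\xi^2+ds^2+dz^2$. Let $p$ be the origin and $r=d(\cdot,p)$, and put $q=(\xi,z)=(\rho\cos\varphi,\rho\sin\varphi)$. Then $\rho\le r\le\rho+|s|$.

The parameters are a small number $\nu>0$, a large integer $m$, and
$$D=100/\nu^2,\qquad k=8C_0\nu\le1/10,\qquad\delta=\pi/(2m).$$
The absolute constant $C_0$ is determined in Step 2. The letter $C$ denotes absolute constants. We fix $\nu$ first and then take $\delta$ small. The constants in $O(\cdot)$ may depend on $\nu$, but not on $\delta$.

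Choose smooth cutoffs with values in $[0,1]$ and derivatives bounded by absolute constants, as follows:

- $\chi_1(\varphi)$ is periodic, equals one for $|\varphi|\le\pi/4$, and vanishes for $\pi/3\le|\varphi|\le\pi$;
- $\chi_2(r)$ equals one on $[2,D+2]$ and vanishes outside $[1,D+3]$;
- $\psi$ equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

With $t=\max\{r-D-1,0\}$, put
$$f=\log\cosh s,\qquad F=\tfrac12r^2+D^2t^5,\qquad\beta=\sinh\xi\,ds-\sinh s\cosh s\cosh\xi\,d\xi,$$
$$b(\varphi)=\frac{\nu D\chi_1(\varphi)}{\cosh(D\cos\varphi)},\qquad B=b(\varphi)\cos(m\varphi)\,\chi_2(r)\,\psi\Big(\frac s{\delta D}\Big).$$
Define the 1-form
$$\alpha=(\xi\,dz-z\,d\xi)+B\beta+\frac k\delta\,df+\delta\,dF .$$
Let $T$ be the vector field dual to $\delta\lambda(r)\alpha$. Here $\lambda$ is smooth and independent of $\delta$, with $0<\lambda\le1$, $\lambda=1$ for $r\le D+4$, $|\lambda'|\le\lambda$, and $\lambda=O(e^{-r/2})$. Clearly $Tp=0$.

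*Step 2: Pseudomonotonicity.* Let $\gamma$ be a unit speed geodesic with velocity $v$, and let dots denote derivatives along $\gamma$. For a 1-form $\omega$, write $Q_\omega=\frac d{d\tau}\omega(\dot\gamma(\tau))$. We show that
$$\alpha(v)=0\ \Longrightarrow\ Q_\alpha>0 . \tag{10}$$
It follows that, along each geodesic, $\alpha(\dot\gamma)$ has at most one zero, where it changes sign from negative to positive. This implies that $T$ is pseudomonotone and that $p$ is its only zero.

The geodesic equations are $\ddot s=\cosh s\sinh s\,\dot\xi^2$, $\ddot\xi=-2\tanh s\,\dot s\dot\xi$ and $\ddot z=0$. They give
$$Y^2:=Q_{df}=\frac{\dot s^2}{\cosh^2s}+\sinh^2s\,\dot\xi^2\le1,\qquad|Q_{\xi dz-zd\xi}|=2|z\tanh s\,\dot s\dot\xi|\le|z|Y^2 .$$
The form $\beta$ is dual to the rotation of $\mathbb H^2$ about the origin, which is a Killing field, so $Q_\beta=0$. By Hessian comparison,
$$Q_{dF}\ge1+20D^2t^3\dot r^2+5D^2t^4(1-\dot r^2)/r .$$

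Outside the support of $B$ we have $Q_\alpha\ge(k/\delta-r)Y^2+\delta Q_{dF}$. This is positive if $r\le k/\delta$. If $r>k/\delta$ and $\delta$ is small, then $Q_{dF}\ge r^3$ and $\delta r^3>r$, so it is again positive.

On the support of $B$ we have $|s|\le2\delta D\le1/10$, $\frac12\le\rho\le D+3$ and $\cos\varphi\ge\frac12$. Hence
$$G:=\frac{\cosh\xi}{\cosh(D\cos\varphi)}\le Ce^{-|D-\rho|/2}\le C'\frac{\rho^2}{D^2},\qquad|\beta(v)|\le2Y\cosh\xi,\qquad|\dot s|\le2Y .$$
For $m\ge D$, differentiation gives
$$\cosh\xi\,|\dot B|\le C\nu DG\Big(\frac{|\dot\varphi|}\delta+\frac Y{\delta D}+|\chi_2'(r)\dot r|\Big). \tag{11}$$
Since $\xi\,dz-z\,d\xi=\rho^2d\varphi$ and $t\le2$, the condition $\alpha(v)=0$ implies
$$\rho^2|\dot\varphi|\le CDY+\delta\,(2D+20D^2t^2)\,|\dot r| .$$
Where $\chi_2'\ne0$, either $\rho\le2$ and $DG\le C$, or $t\ge1$. Inserting these bounds into (11), we obtain
$$|Q_{B\beta}|=|\dot B\,\beta(v)|\le C_0\nu Y\Big(\frac Y\delta+1+Dt^2|\dot r|\Big)\le2C_0\nu\Big(\frac{Y^2}\delta+\delta Q_{dF}\Big).$$
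The constant $C_0$ is absolute, since only the bounds $\nu,k\le1$ were used. As $2C_0\nu=k/4$ and $|z|\le k/(2\delta)$, we conclude that $Q_\alpha\ge kY^2/(4\delta)+\delta Q_{dF}/2>0$. This proves (10).

*Step 3: The Lipschitz constant.* The forms $\xi\,dz-z\,d\xi$ and $dF$, and their covariant derivatives, grow polynomially in $r$. They contribute $O(\delta)$ to $\|T\|$ and $\|\nabla T\|$. Since $\|df\|\le1$ and $\|\nabla df\|\le1$, the term $k\lambda\,df$ contributes at most $2k$. By (11), together with $|\dot\varphi|\le1/\rho$ and $DG\le C\rho$, the term $\delta B\beta$ contributes at most $C\nu+O(\delta)$. Thus, for small $\delta$,
$$\sup\|T\|+\sup\|\nabla T\|\le C\nu . \tag{12}$$
We take $\nu$ to be a sufficiently small absolute multiple of $\theta$.

*Step 4: One iteration.* We work in the region
$$\mathcal A=\{D\le\rho\le D+1.9,\ |s|\le\delta D\},$$
where $\chi_2=\psi=\lambda=1$. Put $\hat s=s/\delta$, $\vartheta=m\varphi$ and $A(q)=b(\varphi)\sinh\xi$, and let $J(\xi,z)=(-z,\xi)$. For small $\nu$ we have $|A|\le C\nu D\le D/4$. Since $r$ is even in $s$, the coordinates of $T$ in $\mathcal A$ are
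$$T^q=\delta Jq-\delta^2b\,\hat s\cos\vartheta\cosh\xi\,(1,0)+\delta^2F'(\rho)\,\frac q\rho+O(\delta^3),\qquad T^s=\delta\,(A\cos\vartheta+k\hat s)+O(\delta^3).$$
Here $F$ is regarded as a function of one variable.

The Christoffel symbols are $O(\delta)$ when $s=O(\delta)$, and the steps have length $O(\delta)$. So one iteration $x\mapsto y\mapsto x^+$ with $x,y\in\mathcal A$ reads, in coordinates,
$$y=x-T(x)+O(\delta^3),\qquad x^+=x-T(y)+O(\delta^3).$$
At both $y$ and $x^+$, the angle is $\varphi-\delta+O(\delta^2)$, and hence the phase is $\vartheta-\pi/2+O(\delta)$. With $\ell=1-k+k^2<1$, it follows that
$$\hat s_y=(1-k)\hat s-A\cos\vartheta+O(\delta),\qquad\hat s^+=\ell\hat s+A(k\cos\vartheta-\sin\vartheta)+O(\delta). \tag{13}$$

Let $c=-(k+i)/(\ell+i)$, so that $|c|\le1$ and $-ic=\ell c+k+i$. By (13), the deviation $E=\hat s-A\operatorname{Re}(ce^{i\vartheta})$ satisfies
$$E^+=\ell E+O(\delta).$$
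We start at $\rho=D+1$, $\varphi=0$, $E=0$. Then $E=O(\delta)$, uniformly in $n$, as long as the iterates stay in $\mathcal A$. In that case $|\hat s|\le D/3$, and
$$\hat s_y=A\operatorname{Re}(c'e^{i\vartheta})+O(\delta),\qquad c'=(1-k)c-1 .$$
In particular $|\hat s_y|<D$, so the iterates can leave $\mathcal A$ only through the bounds on $\rho$. A direct computation gives
$$g:=-\operatorname{Im}c'=\frac{(1-k)^3}{1+\ell^2}\in\Big[\frac13,1\Big].$$

In the $q$-plane we have $q_y=q-\delta Jq+O(\delta^2)$, and therefore
$$q^+=q-\delta Jq-\delta^2q+\delta^2b\,\hat s_y\sin\vartheta\cosh\xi\,(1,0)-\delta^2F'(\rho)\,\frac q\rho+O(\delta^3).$$
With $W(\rho,\varphi)=b^2\xi\sinh\xi\cosh\xi\ge0$, this gives
$$(\rho^+)^2-\rho^2=\delta^2\Big[2W\big(\operatorname{Re}c'\,\cos\vartheta\sin\vartheta+g\sin^2\vartheta\big)-\rho^2-2\rho F'(\rho)\Big]+O(\delta^3). \tag{14}$$

*Step 5: Trapping.* Over two consecutive steps, the trigonometric factor in (14) sums to $g+O(\delta)$. During $4m$ steps, $\varphi$ decreases by $2\pi+O(\delta)$ and $\rho$ varies by $O(\delta)$. Summing (14) as a Riemann sum, we find that $\rho^2$ changes in these steps by $\delta I(\rho)+O(\delta^2)$, where
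$$I(\rho)=\int_0^{2\pi}\big(gW(\rho,\varphi)-\rho^2-2\rho F'(\rho)\big)\,d\varphi .$$

If $D\le\rho\le D+1$, then $F'(\rho)=\rho$. For $|\varphi|\le\pi/4$ we also have $W\ge\nu^2D^2\xi\tanh\xi\ge\nu^2D^3/2=50D^2$. Hence
$$I(\rho)\ge\pi\big(\tfrac{25}3D^2-6(D+1)^2\big)>0 .$$
If $D+\frac32\le\rho\le D+2$, then $W\le C\nu^2D^3=100CD^2$ and $2\rho F'(\rho)\ge\frac58D^3$. Hence $I(\rho)<0$ when $\nu$ is small.

By induction, for small $\delta$, the value of $\rho$ after each block of $4m$ steps lies in $[D+\frac12,D+\frac74]$. Within a block it varies by $O(\delta)$. So the iterates never leave $\mathcal A$, and $D\le d(x_n,p)\le D+2\le C\theta^{-2}$. They circle the origin indefinitely and do not converge. $\square$

**Remark 3** The order $\theta^{-2}$ is optimal. Let $K=M$ and $\sec\ge-1$, let (H1)–(H2) hold, and let the step be constant. The first inequality in (6) uses only pseudomonotonicity. It gives convergence whenever $\theta^2(1+2d(x_0,p))<1$, essentially as in [8, 10]. Thus, for pseudomonotone problems on $\mathbb H^2\times\mathbb R$ with initial distance at most $D\ge1$, the largest safe constant step has exact order $1/(\Gamma\sqrt D)$. By Theorem 2, for monotone problems a step $1/(20\Gamma)$ is safe at every distance.

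### 4.3 The classification

**Theorem 5** *Let $M$ be a Hadamard manifold of finite dimension at least two.*

(i) *$\theta^*(M)=1$ if and only if $M$ has constant curvature.*

(ii) *If $-b^2\le\sec\le-a^2<0$, then $\theta^*(M)\ge\sqrt{a/b}$.*

(iii) *If $M$ is symmetric of rank one and its curvature is not constant, then $1/\sqrt2\le\theta^*(M)<1$.*

(iv) *If $M$ is symmetric, nonflat and of rank at least two, then $\theta^*(M)=0$. Each of the three algorithms can fail for every $\theta>0$, with all iterates in $K$.*

*Proof* Parts (i) and (ii) follow from Theorems 1 and 3. In (iii) the curvature is pinched with $b=2a$ [17], so (i) and (ii) apply.

For (iv), let $K$ be a totally geodesic copy of $\mathbb H^2\times\mathbb R$, and let $T$ be the field of Theorem 4 on $K$. Let $\pi$ be the metric projection onto $K$, and extend $T$ by
$$Tx=\chi(d(x,K))\,P_{x,\pi x}T(\pi x),$$
where $\chi$ is smooth, equals one near $0$, and vanishes beyond $1$. The isometries of $M$ that preserve $K$ act transitively on $K$. Hence the derivatives of $\pi$ and of $P_{x,\pi x}$ are bounded on the support of $\chi(d(\cdot,K))$. By (12), the extension is $C_M\nu$-Lipschitz, and $\nu$ may be taken arbitrarily small.

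If $x_n\in K$, the first vector in (2) is tangent to $K$, so (2) forces it to vanish. The iteration therefore coincides with the one in Theorem 4. $\square$

## 5 Conclusions

For fields that are Lipschitz on the manifold and pseudomonotone on the feasible set, the convergence theorems of [6] hold as stated exactly in constant curvature. Under pinched negative curvature they hold with a smaller parameter range, which does not depend on the starting point. On nonflat symmetric spaces of higher rank no such range exists. For unconstrained monotone problems, a step size depending only on the Lipschitz constant works on all symmetric Hadamard manifolds.

Three questions are not settled here. We do not know the exact threshold for complex, quaternionic and octonionic hyperbolic spaces. Theorem 3 uses a constraint, and we do not know whether Theorem 5(i) remains true when only $K=M$ is allowed. Finally, we do not know whether Theorem 2 extends to constrained problems with a field that is monotone on all of $M$.
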